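\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nS}{\nabla_{\!\Sigma}}

\title{Importance sampling with reduced-order controls: bias and variance for reversible diffusions with unbounded stopping times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In molecular dynamics, the control of an importance sampling scheme is often computed from a model for a few collective variables and then applied to the full system, along trajectories that can be arbitrarily long. We bound the resulting errors for reversible overdamped diffusions on bounded domains, with initial points drawn from weighted equilibrium distributions. Apart from the size of the quantity of interest, the bounds involve only one dimensionless constant $\eps$, the tilt, which can be estimated by a logarithmic Sobolev inequality. They involve neither the dimension nor the length of the trajectories.

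For a small committor probability $q$, and to leading order in the exponent, the estimator without reweighting has a limit between $q^{1+\eps^2}$ and $q$. Reweighting has finite variance if $\eps^2<1/8$, and it can have infinite variance for every $\eps^2>1/8$. Dividing the control by $1+2\eps^2$ removes this threshold and gives a relative variance of at most $q^{-2\eps^2/(1+2\eps^2)}$. In the worst case, no control that acts along the collective variable improves on either exponent. We prove analogous upper bounds for the moment generating function of an exit time, together with a logarithmic bound on the mean length of the trajectories under the undamped control.
\end{abstract}

\tableofcontents

\section{Introduction}

Committor probabilities and exit rates of metastable systems are often too small for direct simulation. Importance sampling adds a force that makes the rare event likely and corrects for it by a likelihood ratio. There is a feedback control for which the variance is zero, and it solves a stochastic optimal control problem \cite{awad,source}. In high dimension this control has to be approximated, by learning \cite{du} or from an effective dynamics for a few collective variables \cite{zhs,lifting}.

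An approximate control can perform badly. An error of fixed size produces a relative variance that is exponential in the length of the trajectories \cite{richter}, and a trajectory that meets an intermediate metastable state is itself exponentially long. For this reason Hartmann, J\"oster, Sch\"utte, Sikorski and Weber \cite{source} propose to omit the likelihood ratio and to read the quantity of interest off the control cost, which they minimize by approximate policy iteration (API). For mean exit times they propose control variates, and find them numerically robust. They leave open how good these estimators are when the control comes from a reduced-order model. We answer this question for reversible overdamped dynamics.

Earlier results on reduced-order controls are mostly asymptotic. For slow-fast systems on a fixed time interval, the averaged control has a relative error that vanishes with the ratio of the time scales \cite{hswz}. Logarithmically efficient schemes are known in the small noise limit \cite{weare}, also with homogenization \cite{dsw}. Their degradation over long times near an attractor, and a remedy, are studied in \cite{dsz}. The nonasymptotic formulas of \cite{richter,earle} involve the distance to the optimal control along the trajectories, which is unknown. For the effective dynamics itself there are error bounds for time marginals \cite{ll} and for paths on finite time intervals \cite{llo}, and variational identities for rates \cite{zhs}. These do not bound likelihood ratios up to an unbounded stopping time.

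\paragraph{Contribution of this work}
We measure the quality of a reduced model by a constant $\eps$, its \emph{tilt} (Definition~\ref{def:tilt}). For a narrow straight valley, $\eps$ corresponds to the tangent of the angle between the valley and the gradient of the collective variable. Under hypotheses of the kind used in \cite{ll}, it is at most a coupling constant divided by a logarithmic Sobolev constant. The free energy profile is arbitrary and may have any number of wells of any depth.

Let $q$ be the committor averaged over the initial distribution of Corollary~\ref{cor:exponents}. As $q\to0$, the following holds up to factors $q^{o(1)}$ that are uniform over all models with tilt at most $\eps$.
\begin{enumerate}
\item The estimator without reweighting has a large-sample limit in $[q^{1+\eps^2},q]$.
\item If $8\eps^2<1$, the reweighted estimator has relative variance at most $q^{-(1-\sqrt{1-8\eps^2})/2}$. If $8\eps^2>1$, its variance can be infinite. The critical angle is $\arcsin(1/3)\approx19.5^\circ$.
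\item For every $\eps$, the control divided by $1+2\eps^2$ gives a relative variance of at most $q^{-2\eps^2/(1+2\eps^2)}$. Crude Monte Carlo gives $q^{-1}$.
\end{enumerate}
One family of two-dimensional examples attains all three exponents. In these examples the first and third cannot be improved by any control along the collective variable, and hence not by API in that variable (Theorem~\ref{thm:sharp}). For the moment generating function of an exit time we obtain the same upper bounds with explicit constants (Theorem~\ref{thm:exit}). For control variates we obtain a variance bound without a threshold (Theorem~\ref{thm:cv}).

The proofs never compare the reduced control with the optimal one. They rest on a monotonicity formula for averages over level sets (Lemma~\ref{lem:mono}), in which time does not appear. Several ingredients are classical. The definition of the tilt is a transport-information inequality \cite{glwy} for one observable. The threshold comes from a Hardy weight of the type constructed in \cite{dfp}; such weights enter \cite{source} in the convergence analysis of API. Testing with powers of a solution is standard for form-bounded potentials \cite{ls}, and our Riccati argument resembles those for frequency functions \cite{gl}. Powers of an approximate importance function were used as a heuristic in \cite{lt}.

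\paragraph{Outline of the paper}
Section~\ref{sec:setting} introduces the estimators and the tilt. Section~\ref{sec:levels} contains the monotonicity formula and applies it to the control cost and to the moments of the weights. The committor problem, including the lower bounds, is treated in Section~\ref{sec:committor}, and exit times in Section~\ref{sec:exit}. Section~\ref{sec:fin} concludes.

\section{Reduced-order change of measure}\label{sec:setting}

Let $V$ be a smooth potential on $\R^{d_1}\times\T^{d_2}$, where $\T=\R/2\pi\mathbb{Z}$, and let
\[
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad \cL=\Delta-\nabla V\cdot\nabla .
\]
The inverse temperature is absorbed in $V$ and in the unit of time. We write $P$ for the law of $X$, and $\tau$ for its exit time from a bounded connected open set $D$ with smooth boundary. Let $\mu\propto e^{-V}dx$ be the Boltzmann distribution on $D$, let $\|\cdot\|$ be the norm of $L^2(\mu)$, and let $\sigma$ be surface measure weighted with the density of $\mu$. The quantity of interest is
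\[
\Psi(x)=\E^x\big[e^{-\lambda\tau}\one_{\partial B}(X_\tau)\big]
\]
in one of two situations.
\begin{enumerate}
\item[(C)] \emph{Committor problem:} $\lambda=0$, and $\partial D$ is the disjoint union of two nonempty closed sets $\partial A$ and $\partial B$.
\item[(E)] \emph{Exit problem:} $\lambda>0$, $\partial B=\partial D$ and $\partial A=\emptyset$.
\end{enumerate}

\begin{assumption}\label{ass:psi}
The approximation $\psi\in C^\infty(\overline D)$ has the boundary values of $\Psi$ and satisfies $0<\psi<1$ in $D$. Its gradient is nonzero on $\partial D$ and almost everywhere in $D$.
\end{assumption}

We denote the logarithmic gradient and the residual of $\psi$ by
\[
a=\nabla\log\psi,\qquad R=\frac{\cL\psi}{\psi}-\lambda .
\]

\subsection{Estimators with and without reweighting}

For a damping factor $\chi\in(0,1]$, let $Q$ be the law up to time $\tau$ of
\[
dX_t=\big(-\nabla V(X_t)+\sqrt2\,u_t\big)dt+\sqrt2\,dB_t,\qquad u_t=\sqrt2\,\chi\,a(X_t).
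\]
For $\chi=1$ and $\psi=\Psi$ this is the zero-variance control. By Girsanov's theorem and It\^o's formula, the reweighted estimator $I=e^{-\lambda\tau}\one_{\partial B}(X_\tau)\,dP/dQ$ equals
\begin{equation}\label{eq:I}
I=\one_{\partial B}(X_\tau)\,\psi(X_0)^\chi\exp\int_0^\tau\big(\chi R-\chi(1-\chi)|a|^2-(1-\chi)\lambda\big)(X_t)\,dt ,
\end{equation}
and $\E^x_Q[I]=\Psi(x)$. In case (C) one first stops at $\{\psi=h\}$ and then lets $h\to0$.

The estimator without reweighting takes $\chi=1$ and averages the control cost. Its mean is
\[
J(x)=\E_Q^x\int_0^\tau\big(|a(X_t)|^2+\lambda\big)\,dt .
\]
Suppose that $J(x)<\infty$. Then $Q\ll P$, so $\tau$ is finite. Moreover $\log\psi(X_t)$ stays bounded, because its drift $R+\lambda+|a|^2$ and its quadratic variation rate are bounded by a multiple of $1+|a|^2$. Thus the controlled process ends in $\partial B$, and Jensen's inequality gives
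\begin{equation}\label{eq:jensen}
J(x)=\E^x_Q[-\log I]\ge-\log\Psi(x).
\end{equation}

\subsection{The tilt of a reduced model}

Let $\mu_s$ be the conditional distribution of $\mu$ on $\Sigma_s=\{\psi=s\}$. We split gradients into the derivative $\partial_n$ in the direction of $\nabla\psi$ and the part $\nS$ tangent to $\Sigma_s$.

\begin{definition}[Tilt]\label{def:tilt}
The approximation $\psi$ has tilt at most $\eps>0$ if, for almost every $s$ and all smooth $g$,
\begin{equation}\label{eq:tilt}
\Big|\int Rg^2\,d\mu_s\Big|\le2\eps\Big(\int|a|^2g^2\,d\mu_s\Big)^{1/2}\Big(\int|\nS g|^2\,d\mu_s\Big)^{1/2}.
\end{equation}
We write $\Theta=1+\eps^2$ and $\gamma^2=\eps^2/\Theta$.
\end{definition}

Taking $g=1$, and then linearizing at $g=1$, we obtain
\begin{equation}\label{eq:lin}
\int R\,d\mu_s=0,\qquad
\Big|\int Rg\,d\mu_s\Big|^2\le\eps^2\int|a|^2d\mu_s\int|\nS g|^2d\mu_s .
\end{equation}

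The next lemma verifies \eqref{eq:tilt} for effective dynamics. We say that a probability measure satisfies $\mathrm{LSI}(\rho)$ if $\mathrm{Ent}(g^2)\le\frac2\rho\int|\nabla g|^2$ for all smooth $g$.

\begin{lemma}[Effective dynamics]\label{lem:eff}
Let $x=(z,y)\in D=\widetilde D\times\T^{d'}$, with free energy $\widetilde V(z)=-\log\int e^{-V(z,y)}dy$. Let $\psi=\psi(z)$ solve {\rm(C)} or {\rm(E)} for the generator $\Delta_z-\nabla\widetilde V\cdot\nabla_z$.
\begin{enumerate}
\item[(a)] If all conditional measures $\mu(dy|z)$ satisfy $\mathrm{LSI}(\rho)$, and the operator norm of $\nabla_y\nabla_zV$ is at most $\ell$, then $\psi$ has tilt at most $\ell/\rho$.
\item[(b)] If $V(z,y)=V_0(z)+V_1(y-y_0(z))$, and $y_0$ has Lipschitz constant $\eps$, then $\psi$ has tilt at most $\eps$.
\end{enumerate}
Alternatively, consider {\rm(C)} with a smooth scalar variable $\xi$ that has no critical point in $\overline D$ and is constant on $\partial A$ and on $\partial B$. Let $\psi=\widetilde q(\xi)$ be the effective committor, given by $1/\widetilde q\,'(z)\propto\int_{\{\xi=z\}}|\nabla\xi|\,d\sigma$.
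\begin{enumerate}
\item[(c)] Measure gradients on level sets by $|\nS g|/|\nabla\xi|$. If the normalized measures $|\nabla\xi|\,d\sigma$ satisfy $\mathrm{LSI}(\rho)$, and the gradient of $\cL\xi/|\nabla\xi|^2$ is at most $\ell$, then $\psi$ has tilt at most $\ell/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assumption~\ref{ass:psi} follows from the maximum principle, Hopf's lemma and unique continuation. Under $\mathrm{LSI}(\rho)$, a centered function $f$ with gradient at most $\ell$ satisfies Herbst's bound $\int e^{tf}\le e^{t^2\ell^2/(2\rho)}$ \cite{bgl}. For $\int g^2=1$, the entropy inequality then yields
\begin{equation}\label{eq:herbst}
\Big|\int fg^2\Big|\le\ell\sqrt{2\,\mathrm{Ent}(g^2)/\rho}\le\frac{2\ell}\rho\Big(\int|\nabla g|^2\Big)^{1/2}.
\end{equation}
In (a) we apply this to $R=(\nabla\widetilde V-\nabla_zV)\cdot a$ at fixed $z$. In (b) we have $R=(Dy_0\,a)\cdot\nabla_yV$, so that
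\begin{equation}\label{eq:parts}
\int Rg^2\,\mu(dy|z)=2\int g\,(Dy_0\,a)\cdot\nabla_yg\,\mu(dy|z).
\end{equation}
In both cases \eqref{eq:tilt} holds for $\mu(dy|z)$ and $\nabla_y$. We integrate over the points $z$ with $\psi(z)=s$, using Cauchy--Schwarz and $|\nabla_yg|\le|\nS g|$.

In (c) the flux of $\nabla\psi$ through $\Sigma_s$ does not depend on $s$, so $R$ has $\mu_s$-mean zero. Hence $R/|\nabla\psi|^2=f/(\psi\widetilde q\,')$, where $f$ is $\cL\xi/|\nabla\xi|^2$ centered with respect to $|\nabla\xi|\,d\sigma\propto|\nabla\psi|^2d\mu_s$. Now \eqref{eq:herbst} is \eqref{eq:tilt}.
\end{proof}

None of these criteria changes when a function of the collective variable is added to $V$. Criterion (b) also does not depend on the temperature.

From now on, Assumption~\ref{ass:psi} and \eqref{eq:tilt} are in force. Let $m=\int_{\partial B}|\nabla\psi|\,d\sigma$. Green's formula and \eqref{eq:lin} give
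\begin{equation}\label{eq:m}
m=\|\nabla\psi\|^2+\lambda\|\psi\|^2 .
\end{equation}
They also show that the following initial distributions have mass one:
\[
d\nu_s=m^{-1}|\nabla\psi|\,d\sigma\ \text{ on }\Sigma_s\ \text{ in case (C)},\qquad d\pi=m^{-1}\lambda\psi\,d\mu\ \text{ in case (E)}.
\]
Here $s$ is a regular value of $\psi$. We will need the following comparison. Its upper bound is the Dirichlet principle (cf.~\cite{zhs}), and its lower bound is a two-scale estimate in the spirit of \cite{govw}.

\begin{lemma}\label{lem:cap}
The number $\cC=\|\nabla\Psi\|^2+\lambda\|\Psi\|^2$ satisfies $m/\Theta\le\cC\le m$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:m}. By Green's formula and \eqref{eq:lin},
\begin{align*}
m&=\int\big(\nabla\psi\cdot\nabla\Psi+\psi R\Psi+\lambda\psi\Psi\big)d\mu\\
&\le\|\nabla\psi\|\big(\|\partial_n\Psi\|+\eps\|\nS\Psi\|\big)+\lambda\|\psi\|\|\Psi\|\le\sqrt{\Theta m\,\cC}.\qedhere
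\end{align*}
\end{proof}

\section{Averaging over level sets}\label{sec:levels}

We will transform both the cost $J$ and the moments of $I$ into positive solutions of
\begin{equation}\label{eq:H}
\cL H+2\alpha\,a\cdot\nabla H+\big(bR-\eta b^2\gamma^2|a|^2-c\lambda\big)H=\eta\frac{|\nabla H|^2}{H},\qquad H|_{\partial B}=1,
\end{equation}
with a constant $c$ and constants
\begin{equation}\label{eq:par}
\alpha>\tfrac12,\qquad\eta>0,\qquad b\ge-1,\qquad 2\eta b=b+1-2\alpha .
\end{equation}
The equation is posed in $D_h=\{\psi>h\}$. In case (E) we take $h=0$. In case (C) we take $h>0$ so small that $\{\psi\le h\}$ is a collar of $\partial A$.

\subsection{A monotonicity formula}

For a regular value $e^{-r}$ of $\psi$, put
\[
\langle f\rangle(r)=\frac1m\int_{\{\psi=e^{-r}\}}\frac{\psi f}{|a|}\,d\sigma .
\]
Since $\nabla\psi\neq0$ almost everywhere, the coarea formula shows that $\langle f\rangle$ is the density of the image of $m^{-1}\psi f\mu$ under $-\log\psi$. Define
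\[
Y=\langle|a|^2H\rangle,\qquad U=\langle a\cdot\nabla H\rangle,\qquad N=\langle RH\rangle,\qquad K=\lambda\langle H\rangle .
\]
Then $Y(0)=1$, and in case (C) we have $Y(r)=\int H\,d\nu_{e^{-r}}$.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $H$ be a positive solution of \eqref{eq:H}--\eqref{eq:par} that is smooth on $D_h\cup\partial B$. Put $k=(2\alpha-1)/\Theta$. Then $Z=U+(k+b\gamma^2)Y$ is nonincreasing. Moreover:
\begin{enumerate}
\item[(a)] In case {\rm(C)}, if $\liminf U/Y\ge1$ as $r\uparrow\log(1/h)$, then
\[
Y\le\Big(1+\frac{\eps^2}{4\eta}\Big)\frac{Z(0)}k .
\]
\item[(b)] In case {\rm(E)}, if $U(0)\le c$ and $k+b\gamma^2+c>0$, then $\int H\,d\pi\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $mY$ and $mU$ are the fluxes of $H\nabla\psi$ and $\psi\nabla H$ through the level sets. By the divergence theorem they extend to locally absolutely continuous functions, and almost everywhere
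\[
-Y'=U+N+K,\qquad -U'=\langle\cL H\rangle+U .
\]
Cauchy--Schwarz, and \eqref{eq:tilt} with $g=\sqrt H$, give
\[
U^2\le Y\big\langle(\partial_nH)^2/H\big\rangle,\qquad N^2\le\eps^2Y\big\langle|\nS H|^2/H\big\rangle .
\]
Inserting \eqref{eq:H}, we obtain on almost every nonempty level set
\[
-U'\ge(1-2\alpha)U-bN+\eta b^2\gamma^2Y+cK+\frac\eta Y\Big(U^2+\frac{N^2}{\eps^2}\Big).
\]
Put $\widehat U=U+b\gamma^2Y$ and $\widehat N=N-b\gamma^2Y$. By \eqref{eq:par},
\[
k+b\gamma^2+1-2\alpha=2\eta b\gamma^2,\qquad k+b\gamma^2-b=-2\eta b\gamma^2/\eps^2 .
\]
Since also $\gamma^4(1+\eps^{-2})=\gamma^2$, the squares can be completed without remainder:
\begin{equation}\label{eq:mono}
-Z'\ge(k+b\gamma^2+c)K+\frac\eta Y\Big(\widehat U^2+\frac{\widehat N^2}{\eps^2}\Big).
\end{equation}
In case (C) we have $K=0$. In case (E), the monotonicity assertion is to be read under the sign condition in (b). In both cases the right-hand side is nonnegative.

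For (b), note that $Z=0$ for large $r$ and that $\int_0^\infty K\,dr=\int H\,d\pi$. Integrating \eqref{eq:mono} gives
\[
(k+b\gamma^2+c)\int H\,d\pi\le Z(0)\le c+k+b\gamma^2 .
\]

For (a), let $\omega=Z/(kY)$, so that $\widehat U=-k(1-\omega)Y$. Since $b\gamma^2>-1$, the hypothesis implies that $\omega>1$ near $r=\log(1/h)$. As $Z$ is nonincreasing, $\omega>0$ everywhere. With $v=\widehat N/Y$ and $-Y'=\widehat U+\widehat N$, inequality \eqref{eq:mono} gives
\begin{align*}
\omega'&\le-\frac\eta k\Big(k^2(1-\omega)^2+\frac{v^2}{\eps^2}\Big)+\omega\big(v-k(1-\omega)\big)\\
&\le-k\omega\Big(1-\Big(1+\frac{\eps^2}{4\eta}\Big)\omega\Big).
\end{align*}
In the second line we maximized over $v$ and dropped a nonpositive term. If $\omega$ were ever below $(1+\eps^2/(4\eta))^{-1}$, it would stay below this value, which contradicts $\omega>1$ near the end point. Hence $Y\le(1+\eps^2/(4\eta))Z/k$, and $Z\le Z(0)$.
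\end{proof}

\subsection{First application: the control cost}

\begin{lemma}\label{lem:cost}
For every $\eps$ and every regular value $s\in(0,1)$,
\[
\int e^{J/\Theta}d\nu_s\le\frac{1+\eps^2/4}s\ \text{ in case {\rm(C)}},\qquad
\int\psi\,e^{J/\Theta}d\pi\le1\ \text{ in case {\rm(E)}}.
\]
\end{lemma}

\begin{proof}
Let $J_h$ solve $(\cL+2a\cdot\nabla)J_h=-|a|^2-\lambda$ in $D_h$, with $J_h=0$ on $\partial B$ and, in case (C), $\partial_nJ_h=0$ on $\Sigma_h$. The solution is smooth and nonnegative. By It\^o's formula it dominates the expected cost up to the exit from $D_h$. Hence $J\le\liminf_{h\to0}J_h$ in case (C), and $J=J_0$ in case (E).

Let $H=\psi e^{J_h/\Theta}$. Since $(\cL+2a\cdot\nabla)\log\psi=R+\lambda+|a|^2$, we have
\[
(\cL+2a\cdot\nabla)\log H=R+\gamma^2(|a|^2+\lambda).
\]
This is \eqref{eq:H} with $\alpha=\eta=1$, $b=-1$ and $c=\gamma^2$, so $k=1/\Theta$. The divergence theorem for $\psi^2\nabla J_h$ gives
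\[
\int_{\partial B}\partial_nJ_h\,d\sigma=-\int_{D_h}\big(|\nabla\psi|^2+\lambda\psi^2\big)d\mu=-(1-h)m .
\]
Therefore $U(0)=\gamma^2+h/\Theta$ and $Z(0)=(1+h)k$. In case (E), Lemma~\ref{lem:mono}(b) applies. In case (C), the Neumann condition gives $U=Y$ at the end point. We apply Lemma~\ref{lem:mono}(a) and let $h\to0$, using Fatou's lemma.
\end{proof}

\subsection{Second application: moments of the weights}

Fix $p>1$ and $\chi\in(0,1]$. We call the pair $(p,\chi)$ \emph{subcritical} if the equation
\begin{equation}\label{eq:alpha}
\alpha(\alpha-1)=(p-1)\chi\big(1-\chi-p\eps^2\chi\big)
\end{equation}
has a root $\alpha>1/2$. For such a pair, put
\begin{equation}\label{eq:constants}
w=(p-1)\chi,\quad\kappa=w(1-\chi),\quad b=1+2w,\quad\theta=\frac b{w+\alpha},\quad\eta=1-\frac1\theta .
\end{equation}
Equation \eqref{eq:alpha} is equivalent to
\begin{equation}\label{eq:product}
(w+\alpha)(1+w-\alpha)=\Theta\,p(p-1)\chi^2 .
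\end{equation}
Thus $\eta=(1+w-\alpha)/b>0$, so $\theta>1$ and \eqref{eq:par} holds. Also $\alpha(\alpha-1)\le\kappa$, and hence $\alpha\le1+\kappa$.

Changing measure back to $P$ in \eqref{eq:I}, we find $\E_Q^x[I^p]=\psi(x)^wF(x)$, where
\begin{equation}\label{eq:F}
F(x)=\E^x\Big[\one_{\partial B}(X_\tau)\,e^{\int_0^\tau W(X_t)dt}\Big],\qquad W=wR-\kappa|a|^2-\Big(1+\frac\kappa\chi\Big)\lambda .
\end{equation}
The associated quadratic form is $\cE(g)=\int(|\nabla g|^2-Wg^2)\,d\mu$.

\begin{lemma}[Hardy inequality]\label{lem:hardy}
If $(p,\chi)$ is subcritical, then
\[
\cE(g)\ge\frac{(2\alpha-1)^2}{4\Theta}\int|a|^2g^2\,d\mu\qquad\text{for all }g\in C_c^\infty(D).
\]
\end{lemma}

\begin{proof}
Since $\cL\log\psi=R+\lambda-|a|^2$, integration by parts gives
\[
\int\big(2g\,a\cdot\nabla g+(R+\lambda-|a|^2)g^2\big)d\mu=0 .
\]
Add $v=(2\eps^2w-1)/(2\Theta)$ times this identity to $\cE(g)$. The coefficient of $\lambda g^2$ remains positive, because $v\ge-1/2$. We have $(\partial_ng)^2+2vg\,a\cdot\nabla g\ge-v^2|a|^2g^2$, and \eqref{eq:tilt} implies
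\[
\int\big(|\nS g|^2+(v-w)Rg^2\big)d\mu\ge-\eps^2(v-w)^2\int|a|^2g^2d\mu .
\]
It remains to note that $\kappa-v-v^2-\eps^2(v-w)^2=(2\alpha-1)^2/(4\Theta)$ by \eqref{eq:alpha}.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $(p,\chi)$ be subcritical. In case {\rm(C)}, for every regular value $s\in(0,1)$,
\begin{equation}\label{eq:Cbound}
\int\Big(\frac F{\psi^\alpha}\Big)^\theta d\nu_s\le\Big(1+\frac{\eps^2}{4\eta}\Big)\Big(1+\frac{b\eps^2+\Theta\theta(1+\kappa-\alpha)}{2\alpha-1}\Big).
\end{equation}
In case {\rm(E)}, $\int(F/\psi^\alpha)^\theta d\pi\le1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hardy}, the principal Dirichlet eigenvalue of $-(\cL+W)$ in $D_h$ is positive. So there is a unique smooth solution of $(\cL+W)F_h=0$ with $F_h=1$ on $\partial B$ and, in case (C), $F_h=0$ on $\Sigma_h$. It is positive in $D_h$, and it minimizes $\cE$ for these boundary values. By It\^o's formula and Fatou's lemma, it dominates the expectation in \eqref{eq:F} restricted to paths that stay in $D_h$. Thus $F\le\liminf_{h\to0}F_h$ in case (C), and $F\le F_0$ in case (E).

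By \eqref{eq:alpha}, the function $G=F_h\psi^{-\alpha}$ solves
\[
\cL G+2\alpha\,a\cdot\nabla G+\Big((w+\alpha)R-\eps^2p(p-1)\chi^2|a|^2-\Big(1+\frac\kappa\chi-\alpha\Big)\lambda\Big)G=0 .
\]
By \eqref{eq:product}, $\theta\eps^2p(p-1)\chi^2=\eta b^2\gamma^2$. Hence $H=G^\theta$ solves \eqref{eq:H} with $c=\theta(1+\kappa/\chi-\alpha)\ge0$. Green's formula gives $\int_{\partial B}\partial_nF_h\,d\sigma=\cE(F_h)$, so
\[
U(0)=\theta\big(\cE(F_h)/m-\alpha\big).
\]
We bound $\cE(F_h)$ by inserting functions of $\psi$, for which the term containing $R$ vanishes.

In case (E), \eqref{eq:m} gives $\cE(F_0)\le\cE(\psi)\le(1+\kappa/\chi)m$. Hence $U(0)\le c$, and Lemma~\ref{lem:mono}(b) applies.

In case (C), the trial function $(\psi-h)/(1-h)\le\psi$ gives $\cE(F_h)/m\le(1-h)^{-1}+\kappa$. By Hopf's lemma $\partial_nF_h>0$ on $\Sigma_h$, so $U/Y\to\infty$ at the end point. Lemma~\ref{lem:mono}(a) and Fatou's lemma now yield \eqref{eq:Cbound} as $h\to0$.
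\end{proof}

\section{Committor problem}\label{sec:committor}

For $p=2$, two subcritical choices are of particular interest:
\begin{equation}\label{eq:choices}
\begin{aligned}
&\text{undamped:}&&\chi=1,&&\alpha=\alpha_*:=\tfrac12\big(1+\sqrt{1-8\eps^2}\big),&&\text{if }8\eps^2<1,\\
&\text{damped:}&&\chi=\chi_*:=\frac1{1+2\eps^2},&&\alpha=1,&&\text{for every }\eps .
\end{aligned}
\end{equation}
When $X_0\sim\nu_s$, the reduced model predicts the probability $s$. The true probability is $q(s)=\int\Psi\,d\nu_s=\E_Q[I]$.

\begin{theorem}[Bias and variance]\label{thm:main}
Consider {\rm(C)}, and let $\psi$ satisfy Assumption~\ref{ass:psi} and have tilt at most $\eps$. Let $X_0\sim\nu_s$ for a regular value $s\in(0,1)$.
\begin{enumerate}
\item[(a)] The mean control cost satisfies
\[
\log\frac1{q(s)}\le\int J\,d\nu_s\le(1+\eps^2)\log\frac{1+\eps^2/4}s .
\]
\item[(b)] If $(p,\chi)$ is subcritical, then $\E_Q[I^p]\le C\,s^{(p-1)\chi+\alpha}$, where $C$ depends only on $p$, $\chi$ and $\eps$.
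\item[(c)] If $\chi=1$ and $8\eps^2<1$, then
\[
\E_Q[I^2]\le\Big(1+\frac{9\eps^2}{\sqrt{1-8\eps^2}}\Big)s^{1+\alpha_*}.
\]
\item[(d)] If $\chi=\chi_*$, then $\E_Q[I^2]\le(1+3\eps^2)^3\,s^{1+\chi_*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq:jensen}, Lemma~\ref{lem:cost} and Jensen's inequality. Part (b) follows from Lemma~\ref{lem:moments}, with $C^\theta$ equal to the right-hand side of \eqref{eq:Cbound}.

In (c) we have $b=3$, $\kappa=0$, $\theta\in[\frac32,2]$, $\eta\ge\frac13$, $\Theta\le\frac98$ and $1-\alpha_*=2\eps^2/\alpha_*\le4\eps^2$. Therefore
\[
C\le\Big(1+\frac{3\eps^2}4\Big)^{2/3}\Big(1+\frac{12\eps^2}{\sqrt{1-8\eps^2}}\Big)^{2/3}\le1+\frac{9\eps^2}{\sqrt{1-8\eps^2}} .
\]
In (d) we have $b\le3$, $\theta\le\frac32$, $1/\eta=3+2\eps^2$ and $\Theta\kappa=2\eps^2\Theta\chi_*^2\le2\eps^2$. Therefore $C\le(1+\frac34\eps^2+\frac12\eps^4)(1+6\eps^2)\le(1+3\eps^2)^3$.
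\end{proof}

To express the exponents in terms of the true probability, we also average over the initial level.

\begin{corollary}[Relative errors]\label{cor:exponents}
Under the assumptions of Theorem~\ref{thm:main}, the following holds.
\begin{enumerate}
\item[(a)] Let $\chi=1$ and $\eps^2\log(e/s)\le1/16$. Then the bias $\int J\,d\nu_s+\log q(s)$ and the relative variance of $I$ are at most $C\eps^2\log(e/s)$, with a universal constant $C$.
\item[(b)] Let $X_0\sim s^{-1}\int_0^s\nu_{s'}\,ds'$ instead, and put $q=\E[\Psi(X_0)]$. Then $q=s^{1+o(1)}$ as $s\to0$, and
\begin{align*}
\E[J(X_0)]&\le(1+\eps^2+o(1))\log(1/q),\\
\E_Q[I^2]/q^2&\le q^{-(1-\sqrt{1-8\eps^2})/2+o(1)}&&\text{if }\chi=1\text{ and }8\eps^2<1,\\
\E_Q[I^2]/q^2&\le q^{-2\eps^2/(1+2\eps^2)+o(1)}&&\text{if }\chi=\chi_* .
\end{align*}
The terms $o(1)$ are uniform over all $D$, $V$, $\psi$ and dimensions with tilt at most $\eps$.
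\end{enumerate}
\end{corollary}

\begin{proof}
(a) Theorem~\ref{thm:main}(a,c) gives
\[
\Big(\frac s{1+\eps^2/4}\Big)^{2\Theta}\le e^{-2\int J d\nu_s}\le q(s)^2\le\E_Q[I^2]\le(1+13\eps^2)s^{2-4\eps^2}.
\]
The ratio of the outer terms is $\exp O(\eps^2\log(e/s))$.

(b) It suffices to prove $q=s^{1+o(1)}$, since the other claims then follow by averaging Theorem~\ref{thm:main} over the level. The pair $(p,1)$ is subcritical for $p$ close to $1$, and $\alpha\to1$ as $p\downarrow1$. So $q\le\E_Q[I^p]^{1/p}$ gives $q\le s^{1-o(1)}$.

For the lower bound, note that the flux of $\nabla\Psi$ through each regular level set of $\psi$ or of $\Psi$ equals $\cC$. Let $v=\cC s/(4m)$. By the coarea formula,
\begin{align*}
\int_{\{\psi<s\}}\nabla\psi\cdot\nabla\Psi\,d\mu&=\cC s,&\int_{\{\psi<s\}}|\nabla\psi|^2d\mu&=ms,\\
\int_{\{\Psi<v\}}|\nabla\Psi|^2d\mu&=\cC v,&\int_{\{\Psi\ge v\}}\frac{|\nabla\Psi|^2}\Psi\,d\mu&=\cC\log\frac1v .
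\end{align*}
The set $\{\Psi<v\}$ contributes at most $\sqrt{ms\,\cC v}=\cC s/2$ to the first integral. Cauchy--Schwarz on its complement gives
\[
\Big(\frac{\cC s}2\Big)^2\le\cC\log\frac1v\int_{\{\psi<s\}}\Psi|\nabla\psi|^2d\mu=\cC\,msq\,\log\frac1v .
\]
With Lemma~\ref{lem:cap} we conclude that $q\ge s/\big(4\Theta\log(4\Theta/s)\big)$.
\end{proof}

\subsection{A tilted valley: the exponents are sharp}

Let $D=(0,1)\times\T$, $\partial A=\{z=0\}$, $\partial B=\{z=1\}$ and
\begin{equation}\label{eq:valley}
V(z,y)=\frac{1-\cos(y-\eps z)}\delta,\qquad\delta>0 .
\end{equation}
The free energy of $z$ is constant, so the effective committor is $\psi=z$. By Lemma~\ref{lem:eff}(b), it has tilt at most $\eps$ for every $\delta$.

By a \emph{control along $z$} we mean a progressively measurable scalar process $u$ that adds the drift $\sqrt2\,u$ to the equation for $z$ only. It may depend on the past of both coordinates. We require that $\int_0^\tau u_t^2dt<\infty$ on $\{X_\tau\in\partial B\}$, so that the reweighted estimator is defined. The controls produced by API in the variable $z$ are of this kind.

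\begin{theorem}[Lower bounds]\label{thm:sharp}
Fix $\eps>0$ and $s\in(0,1)$, and let $X_0\sim\nu_s$ in the model \eqref{eq:valley}. As $\delta\to0$, we have $q(s)\to s$, and the following holds.
\begin{enumerate}
\item[(a)] The infimum of $\frac12\E_Q\int_0^\tau u_t^2dt$ over all controls along $z$ with $Q(X_\tau\in\partial B)=1$ has lower limit at least $(1+\eps^2)\log(1/s)$.
\item[(b)] The infimum of $\E_Q[I^2]$ over all controls along $z$ has lower limit at least $s^{1+\chi_*}$.
\item[(c)] If $8\eps^2<1$, the undamped control satisfies $\liminf\E_Q[I^2]\ge s^{1+\alpha_*}$.
\item[(d)] If $8\eps^2>1$ and $\delta$ is small enough, the undamped control satisfies $\E^x_Q[I^2]=\infty$ for every $x\in D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend the uncontrolled process to $\R\times\T$, and let $\varphi=y-\eps z$, lifted to $\R$ with $\varphi_0\in[-\pi,\pi)$. The drifts cancel in $z+\eps y=\Theta z+\eps\varphi$, so that
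\[
z_t=\zeta_t-\frac\eps\Theta(\varphi_t-\varphi_0),\qquad\zeta_t:=s+\frac{\sqrt2}\Theta\big(B^1_t+\eps B^2_t\big).
\]
Here $B^1,B^2$ are the Brownian motions under $P$. The process $\varphi$ is a one-dimensional diffusion in the potential $(1-\cos\varphi)/\delta$. It starts within $O(\sqrt\delta)$ of $0$ in probability, and its exit time from any fixed neighborhood of $0$ tends to infinity in probability \cite{fw}. Hence $z-\zeta\to0$ in $P$-probability, uniformly on bounded time intervals. In particular $q(s)\to s$. Below, $h>0$ is small and is sent to zero after $\delta$.

(a) Let $\tau'$ be the minimum of $\tau$ and the exit time of $\zeta$ from $(-h,1-h)$. Under $Q$, the drift of $\Theta\log(\zeta+2h)$ is
\[
\frac{\sqrt2\,u}{\zeta+2h}-\frac1{(\zeta+2h)^2}\le\frac{u^2}2 .
\]
Let $\cG$ be the event that $|z-\zeta|<h$ on $[0,\tau']$. On $\cG$ we have $\zeta_{\tau'}=1-h$, $Q$-almost surely. So the cost $j$ of the control satisfies
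\[
j\ge\Theta\,Q(\cG^c)\log h-\Theta\log(s+2h).
\]
We may assume that $j$ stays bounded as $\delta\to0$. Since $j$ is the relative entropy of $Q$ with respect to $P$, we have $Q(\cG^c)\le(j+\log2)/\log(1/P(\cG^c))\to0$. This proves (a).

(b) Now let $\tau'$ be the exit time of $\zeta$ from $(h,1+h)$, and define $\cG$ as before. Let $L$ be the stochastic exponential of $\int u\,dB^1$, stopped at $\tau$. Put $\beta=1/(1+\gamma^2)$, and let $M$ be the stochastic exponential of
\[
\frac{2\sqrt2\,\eps\beta}\Theta\int\frac{dB^2_t}{\zeta_t-h},
\]
stopped at $\tau'$. The drift of $(\zeta-h)^\beta M^{1/2}$ is proportional to $\beta-1+\gamma^2\beta=0$. Up to $\tau'$ this local martingale is bounded in $L^2$ over stopping times, because $M$ is a nonnegative supermartingale. With $E=\{\zeta_{\tau'}=1+h\}$, optional stopping gives
\[
\E\big[\one_EM_{\tau'}^{1/2}\big]=(s-h)^\beta .
\]
On $E\cap\cG$ the process leaves $D$ through $\partial B$ before $\tau'$. Moreover $\E[L_{\tau'}M_{\tau'}]\le1$, since $B^1$ and $B^2$ are independent. By Cauchy--Schwarz,
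\[
\E_Q[I^2]^{1/2}=\E\big[\one_{\partial B}(X_\tau)L_\tau^{-1}\big]^{1/2}\ge\E\big[\one_{E\cap\cG}M_{\tau'}^{1/2}\big]\ge(s-h)^\beta-P(\cG^c)^{1/2}.
\]
The right-hand side does not depend on $u$, and $2\beta=1+\chi_*$.

(c) Here $u=\sqrt2/z$. On the event that $\zeta$ reaches $1$ before $0$, at time $\tau_1$ say, $L_\tau^{-1}$ converges in probability to
\[
\exp\Big(-\sqrt2\int_0^{\tau_1}\frac{dB^1_t}{\zeta_t}+\int_0^{\tau_1}\frac{dt}{\zeta_t^2}\Big).
\]
Restricted to the paths that stay above $h$, the expectation $f(s)$ of this limit solves
\[
f''-\frac2sf'+\frac{2\Theta}{s^2}f=0,\qquad f(h)=0,\quad f(1)=1,
\]
by the Feynman--Kac formula. The exponents of this Euler equation are $1+\alpha_*>2-\alpha_*$, so $f(s)\to s^{1+\alpha_*}$ as $h\to0$. Fatou's lemma gives (c).

(d) The constant $1/4$ in Hardy's inequality is optimal. Since $2\eps^2>1/4$, there is $f\in C_c^\infty(0,1)$ with $\int(f'^2-2\eps^2f^2/z^2)\,dz<0$. Put $f_1=\eps(f'+f/z)/\Theta$ and $g=f(z)+f_1(z)\sin\varphi$. By \eqref{eq:parts}, as $\delta\to0$,
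\begin{align*}
\int\big(|\nabla g|^2-Rg^2\big)d\mu&\to\int_0^1\Big((f'-\eps f_1)^2+f_1^2-\frac{2\eps ff_1}z\Big)dz\\
&=\frac1\Theta\int_0^1\Big(f'^2-\frac{2\eps^2f^2}{z^2}\Big)dz<0 .
\end{align*}
Fix $\delta$ so small that the left-hand side is negative. Let $O=(h,1-h)\times\T$ contain $x$ and the support of $g$. The principal Dirichlet eigenvalue of $-(\cL+R)$ in $O$ is then negative. The function $F$ in \eqref{eq:F}, with $W=R$, is bounded below on $O$ by a positive constant. By the Markov property,
\[
F(x)\ge\big(\inf_OF\big)\,\E^x\Big[e^{\int_0^tR(X_{t'})dt'};\ X_{t'}\in O\text{ for }t'\le t\Big],
\]
and the right-hand side tends to infinity with $t$.
\end{proof}

\begin{remark}[Regularization]
In \cite{source} the terminal cost is $-\log(\one_{\partial B}+r)$ for some $r>0$, and the committor computed in two torsion angles is reported to depend strongly on $r$. Consider the limit model $d\zeta=(\sqrt2/\Theta)u\,dt+\sqrt{2/\Theta}\,dB$. Its value function solves $v''=v'^2/\Theta$, so the estimate obtained without reweighting is
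\[
e^{-v(s)}-r=\Big((1-s)\,r^{1/\Theta}+s\,(1+r)^{1/\Theta}\Big)^\Theta-r .
\]
This tends to $s^\Theta$ as $r\to0$ and to the correct value $s$ as $r\to\infty$. A tilt thus causes a dependence on $r$ even if the control problem is solved exactly. We do not know whether this explains the observation in \cite{source}, where the dynamics is underdamped.
\end{remark}

\section{Exit time problem}\label{sec:exit}

\subsection{Moment generating function}

In case (E) we estimate $\Lambda=\E^\mu[e^{-\lambda\tau}]$. We draw $X_0$ from the distribution proportional to $\psi^\chi\mu$, which is $\pi$ if $\chi=1$. The unbiased estimator, and for $\chi=1$ the mean cost including the change of initial distribution, are
\[
\bar I=\frac{\int\psi^\chi d\mu}{\psi(X_0)^\chi}\,I,\qquad\bar J=\int\Big(J+\log\frac{d\pi}{d\mu}\Big)d\pi .
\]

\begin{theorem}[Exit problem]\label{thm:exit}
Consider {\rm(E)}, and let $\psi$ satisfy Assumption~\ref{ass:psi} and have tilt at most $\eps$.
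\begin{enumerate}
\item[(a)] For $\chi=1$ and every $\eps$,
\[
\log\frac1\Lambda\le\bar J\le(1+\eps^2)\log\frac1\Lambda,\qquad\E_Q[\tau]\le\frac{1+\eps^2}\lambda\log\frac1\Lambda .
\]
\item[(b)] For $\chi=1$ and $8\eps^2<1$, we have $\E_Q[\bar I^2]/\Lambda^2\le\Theta^2\Lambda^{-(1-\sqrt{1-8\eps^2})/2}$.
\item[(c)] For $\chi=\chi_*$ and every $\eps$, we have $\E_Q[\bar I^2]/\Lambda^2\le\Theta^2\Lambda^{-2\eps^2/(1+2\eps^2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\widetilde\Lambda=\int\psi\,d\mu$. Since $m=\lambda\widetilde\Lambda$ and $\cC=\lambda\Lambda$, Lemma~\ref{lem:cap} gives $\Lambda\le\widetilde\Lambda\le\Theta\Lambda$. Note also that $\int\psi^{-1}d\pi=1/\widetilde\Lambda$.

(a) Let $v=\int\log(1/\psi)\,d\pi$. By Jensen's inequality and Lemma~\ref{lem:cost},
\[
v\le\log(1/\widetilde\Lambda),\qquad\lambda\E_Q[\tau]\le\int J\,d\pi\le\Theta v .
\]
Hence $\bar J\le\eps^2v+\log(1/\widetilde\Lambda)\le\Theta\log(1/\Lambda)$. The lower bound follows from $\bar J=\E_Q[-\log\bar I]$.

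(b), (c) For both choices in \eqref{eq:choices} we have $0\le1-\alpha\le\eta$. By H\"older's inequality, Lemma~\ref{lem:moments} and Jensen's inequality,
\[
\int F\,d\mu=\widetilde\Lambda\int\frac F{\psi^\alpha}\,\psi^{\alpha-1}d\pi\le\widetilde\Lambda\Big(\int\psi^{-(1-\alpha)/\eta}d\pi\Big)^\eta\le\widetilde\Lambda^\alpha .
\]
Therefore $\E_Q[\bar I^2]=\int\psi^\chi d\mu\int F\,d\mu\le\widetilde\Lambda^{\chi+\alpha}\le\Theta^2\Lambda^{\chi+\alpha}$.
\end{proof}

\begin{remark}[Exit rates from short trajectories]
Let $k_1<k_2\le\dots$ be the Dirichlet eigenvalues of $-\cL$ in $D$, with orthonormal eigenfunctions $e_j$, so that $k_1$ is the exit rate. Let $k_{\mathrm N}$ be the spectral gap with reflecting boundary conditions. Then $\Lambda=\sum_j(\int e_j\,d\mu)^2k_j/(k_j+\lambda)$, and the Poincar\'e inequality gives $1-(\int e_1d\mu)^2\le k_1/k_{\mathrm N}$. Consequently
\[
\frac{k_1}{k_1+\lambda}\le\Lambda\le\frac{k_1}{k_1+\lambda}+\frac{k_1}{k_{\mathrm N}} .
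\]
If $k_1\ll\lambda\ll k_{\mathrm N}$, then $\lambda\Lambda$ approximates $k_1$ with small relative error. By Theorem~\ref{thm:exit}(a), the trajectories under the undamped control have mean length at most $\Theta\lambda^{-1}\log(1+\lambda/k_1)$, compared with about $1/k_1$ without control.
\end{remark}

\subsection{Control variates for the mean exit time}

Let $\Phi\in C^\infty(\overline D)$ approximate $T(x)=\E^x[\tau]$. We assume that $\Phi>0$ in $D$, that $\Phi=0$ on $\partial D$, and that $\nabla\Phi\ne0$ almost everywhere. In this subsection we put $R=\cL\Phi+1$ and $a=\nabla\Phi$, and we take \eqref{eq:tilt} on the level sets of $\Phi$. The proof of Lemma~\ref{lem:eff}(a,b) applies without change to the mean exit time of the effective dynamics.

By It\^o's formula, the control variate estimator of \cite{source} is
\[
\tau-\sqrt2\int_0^\tau\nabla\Phi(X_t)\cdot dB_t=\Phi(X_0)+\int_0^\tau R(X_t)\,dt .
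\]
We take $X_0\sim\mu$, replace $\Phi(X_0)$ by its known mean, and call the result $\widehat T$.

\begin{theorem}[Control variates]\label{thm:cv}
If $\Phi$ has tilt at most $\eps$, then $\widehat T$ is an unbiased estimator of $\E^\mu[\tau]$, and
\[
\mathrm{Var}(\widehat T)\le8\eps^2\,(\max\Phi)\,\E^\mu[\tau].
\]
\end{theorem}

\begin{proof}
The stochastic integral has mean zero, so $\widehat T$ is unbiased. The difference $v=T-\Phi$ solves $-\cL v=R$. By \eqref{eq:lin}, $\int\nabla v\cdot\nabla\Phi\,d\mu=0$ and $\|\nabla v\|\le\eps\|\nabla\Phi\|$. Hence $\|\nabla v\|\le\gamma\|\nabla T\|$, where $\|\nabla T\|^2=\E^\mu[\tau]$.

For $g\in H^1_0(D)$, integration by parts and \eqref{eq:tilt} give
\begin{align*}
\|g\nabla\Phi\|^2&=\int(\max\Phi-\Phi)\big((R-1)g^2+2g\nabla g\cdot\nabla\Phi\big)d\mu\\
&\le2\sqrt\Theta\,(\max\Phi)\,\|g\nabla\Phi\|\,\|\nabla g\| .
\end{align*}
Using \eqref{eq:tilt} once more, we obtain $|\int Rg^2d\mu|\le4\eps\sqrt\Theta\,(\max\Phi)\|\nabla g\|^2$. The associated symmetric bilinear form obeys the same bound. By the Markov property and reversibility,
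\[
\mathrm{Var}(\widehat T)\le\E^\mu\Big[\Big(\int_0^\tau R(X_t)\,dt\Big)^2\Big]=2\int R\,Tv\,d\mu\le8\eps\sqrt\Theta\,\gamma\,(\max\Phi)\|\nabla T\|^2 .
\]
Finally, $\sqrt\Theta\,\gamma=\eps$.
\end{proof}

When $\max\Phi$ is comparable to $\E^\mu[\tau]$, as it is for a single metastable well, the relative variance is $O(\eps^2)$ however rare the exit. The trajectories are uncontrolled, so they are not shortened.

\section{Conclusions}\label{sec:fin}

For reversible overdamped dynamics with a reduced model of small tilt, long trajectories do not spoil the likelihood ratio. The bias without reweighting and the variance with reweighting are bounded in terms of the tilt and the rarity of the event alone. For committors we have found the worst-case exponents of both. The undamped control can have infinite variance beyond $\eps^2=1/8$. A constant damping factor prevents this and attains the best worst-case exponent among controls along the collective variable. A better exponent requires forces on the unresolved degrees of freedom, or a different kind of estimator.

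The results have limitations. They average over weighted equilibrium initial distributions, and they assume an exact solution of the effective equation. The committor bounds do not shorten the time spent in intermediate wells. We have not treated the borderline case $8\eps^2=1$, lower bounds for the exit problem, or time discretization. For molecular dynamics, the natural next step is an analogue of Lemma~\ref{lem:mono} for the underdamped Langevin equation.

\end{document}
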